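# Human-Assisted Agents Without Asking the Human: Minimax Rates for Evaluation and Learning with Binary Actions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A human-assisted agent (HA agent) sees a human's intended decision before it acts. Zhang and Bareinboim train such an agent by recording this decision and then overriding it, and they show that observational data can replace some of these experiments. We determine how far the replacement can go for binary actions. We call an experiment *blind* if, at each step, it either lets the human act or overrides her without recording her intention. Consider $H$ steps, $m$ recorded states, a final reward in $[0,1]$ and arbitrary unobserved confounding. We prove that, in the worst case, evaluating an HA policy to accuracy $\varepsilon$ takes $\Theta(9^H/\varepsilon^2)$ blind episodes, and learning a near-optimal one takes $\Theta((18m)^H/\varepsilon^2)$. The lower bounds hold for adaptive algorithms that know the observational and experimental distributions exactly. For two states and Markov policies, a single confounding edge raises the cost of evaluation from $\Theta(2^H/\varepsilon^2)$ to $\Theta(9^H/\varepsilon^2)$. We further show that deciding whether the human adds value $\varepsilon$ or none takes $\Omega(10.17^H/\varepsilon^2)$ blind episodes in the worst case, exponentially more than evaluating any one policy.

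**CCS Concepts:** • Computing methodologies → Causal reasoning and diagnostics.

**Keywords:** Causal Inference; Reinforcement Learning; Sample Complexity

## 1. INTRODUCTION

A physician's choice of treatment can reflect things that no record contains. Zhang and Bareinboim [12, 13] showed that an agent which sees this choice (an HA agent) can outperform both the physician and every agent that replaces her (an HR agent). To learn the required counterfactuals, they use the randomization of [1]: obtain her decision, interrupt it, and act. This asks a lot of a physician. She must state a sincere choice at every visit while being repeatedly overruled, and such reports are hard to obtain and may be unreliable [6]. Can the agent be trained without them?

Two facts suggest that it can. First, Corollary 1 of [12] shows that, in their Markov model, observational data give the outcome of *agreeing* with the human. Second, with two actions, the outcome of *disagreeing* is the difference between an experimental and an observational quantity [8, 10]. (With three or more actions this fails even for one decision [10].) This identity underlies one-step methods that combine the two kinds of data [1, 4, 11], and both kinds can be collected in a preference trial [9].

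The closest work on sequential decisions is by Laurendeau, Sarvet and Stensrud [6]. They show that observational data and a conventional sequential trial do not identify the best HA policy, which they call the superoptimal regime. To identify it, they propose a trial that assigns treatment, control or the human's own choice at every step. Identification by such blind experiments is thus due to them. To our knowledge, it was not known how many episodes this requires, or whether an adaptive design could do much better.

We answer both questions up to absolute constants. Our contributions, all for binary actions and in the worst case, are as follows:

1. In the Markov model of [12] with two states, blind learning and blind evaluation of Markov policies cost $\Theta(2^H/\varepsilon^2)$ episodes.
2. Without the Markov property, evaluation costs $\Theta(9^H/\varepsilon^2)$, already for two states and the diagram of [12, Fig. 1(b)]. Allowing $k$ consultations of the human per episode gives $\Theta(9^{H-k}/\varepsilon^2)$.
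3. Under arbitrary confounding, blind learning costs $\Theta((18m)^H/\varepsilon^2)$. The three-arm trial with equal probabilities attains this rate, so no adaptive blind design beats it by more than a constant factor.
4. Under arbitrary confounding, deciding whether the human can be replaced costs $\Omega((2+2^{1/4})^{2H}/\varepsilon^2)$ blind episodes. For this task we do not determine the exact base.

Our evaluation estimator uses signed sampling, as in quantum circuit cutting [3]. There, treating many cuts jointly can lower the base of the exponential overhead. Our lower bound shows that no algorithm achieves such a saving here.

## 2. PRELIMINARIES AND NOTATIONS

We use structural causal models (SCMs) as in [8]. Throughout, $H\ge3$ and $0<\varepsilon\le1/12$. Constants in $O,\Omega,\Theta$ are absolute unless stated otherwise.

**DEFINITION 1.** *(Environment).* An environment is an SCM whose exogenous variable $U$ is drawn afresh in each episode. At step $t=1,\dots,H$, the recorded state $S_t$, which takes $m$ values, and the human's decision $X'_t\in\{0,1\}$ are functions of $U$ and the earlier actions. An action $X_t\in\{0,1\}$ is then applied. The final reward $Y\in[0,1]$ is a function of $U$ and all the actions.

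This includes POMDPs, with $S_t$ as the observation. An HA policy $\pi$ chooses $X_t$ from the states and decisions up to time $t$ and its own earlier actions. It is *Markov* if it uses only $(t,S_t,X'_t)$. An HR policy ignores the decisions. We write $V^\pi$ for the expected reward and $V^*_{HA},V^*_{HR}$ for the optimal values, which deterministic policies attain.

The probability of a trajectory is the product of the agent's choice probabilities and the probability of the states, decisions and reward under the fixed action sequence. Hence two environments that agree in law under every fixed action sequence agree under every agent.

**DEFINITION 2.** *(MDPUC and MDPUC⁺).* An environment is an MDPUC [12, Fig. 1(a)] if there are $U_1,\dots,U_H$, independent of each other and of $S_1$, such that $X'_t$ is a function of $(S_t,U_t)$, $S_{t+1}$ of $(S_t,X_t,U_t)$, and $Y$ of $(S_H,X_H,U_H)$. The functions may depend on $t$. An MDPUC⁺ [12, Fig. 1(b)] also allows $S_t$ to depend on $U_t$.

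**DEFINITION 3.** *(Blind algorithm).* At each step, a blind algorithm sees $S_t$ and picks a mode $A_t\in\{0,1,*\}$. Modes $0$ and $1$ *override*: $X_t=A_t$, and $X'_t$ stays hidden. Mode $*$ *defers*: $X_t=X'_t$. The algorithm sees all actions and rewards, and may use randomness and all earlier data. A *consultation* is a non-blind step in which the algorithm sees $X'_t$ and then chooses $X_t$.

We study three tasks:

- *Evaluation:* given $\pi$ in advance, output $\hat V$ with $\mathbb E|\hat V-V^\pi|\le\varepsilon$.
- *Learning:* output an HA policy $\hat\pi$ with $\mathbb E[V^*_{HA}-V^{\hat\pi}]\le\varepsilon$.
- *Deciding autonomy:* distinguish $V^*_{HA}=V^*_{HR}$ from $V^*_{HA}\ge V^*_{HR}+\varepsilon$ with error probability at most $1/3$.

The *cost* of a task is the least number of episodes with which some algorithm solves every instance. An algorithm is *seeded* if it is told the exact law of the data under constant deferral and under every HR policy. All our lower bounds hold for seeded algorithms, and none of our upper bounds uses seeding.

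Let $\mathrm{kl}(d,d')$ be the relative entropy between random signs with means $d$ and $d'$. We use the standard bounds
$$d^2/2\le \mathrm{kl}(d,0)\le d^2,\qquad \mathrm{kl}(d,-d)\le4d^2\ \text{ for } |d|\le1/2. \tag{1}$$
By Pinsker's inequality, two laws that can be told apart with error at most $1/3$ have relative entropy at least $2/9$.

Finally, we state the identity of [8, 10] in the form we need. Let $w(*,x',x)$ be $+1$ if $x'=x$ and $-1$ otherwise. For $a\in\{0,1\}$, let $w(a,x',x)=\mathbf 1\{x'\ne x\}$.

**LEMMA 1.** *Suppose the human decides $z$, and let $X(a)$ be the action produced by mode $a$. For all $x',x\in\{0,1\}$,*
$$\sum_{a\in\{0,1,*\}}\mathbf 1\{X(a)=x\}\,w(a,x',x)=\mathbf 1\{z=x'\}.$$

PROOF. The sum is $\mathbf 1\{z=x\}$ if $x'=x$, and $1-\mathbf 1\{z=x\}$ otherwise. □

## 3. A MOTIVATING EXAMPLE

In the medical example of [12], the physician always picks the treatment with the lower immediate reward. This makes it natural to evaluate the *contrarian* policy $X_t=1-X'_t$. We consider a patient for whom the effects of the visits accumulate unseen.

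The states $S_t$ are independent and uniform. The physician decides $X'_t=B_t$, where the $B_t$ are independent fair exogenous bits. Visit $t$ produces a hidden sign $\sigma_t$. If $X_t\ne B_t$, then $\sigma_t=1$. Otherwise $\sigma_t=J_t$, an independent sign with mean $-\lambda_t$, where
$$\lambda_1=0,\qquad\lambda_2=1,\qquad\lambda_t=\lambda\quad(t\ge3).$$
Given the state sequence $s$, the action sequence $x$ and the signs, the reward $Y\in\{0,1\}$ is drawn with
$$\mathbb E[2Y-1\mid s,x,\sigma]=\Delta\,\theta(s,x_1,\dots,x_{H-1})\prod_{t=1}^H\sigma_t .$$
Here $\lambda,\Delta\in[0,1]$, and $\theta$ assigns a sign to each *cell* $(s,x_1,\dots,x_{H-1})$. Call this environment $M(\lambda,\Delta,\theta)$.

| Step $t$ | Mean of $\sigma_t$ | At $\lambda_t=1/3$ |
|---|---|---|
| consult and contradict | $1$ | $1$ |
| defer, or consult and agree | $-\lambda_t$ | $-1/3$ |
| override blindly | $(1-\lambda_t)/2$ | $1/3$ |

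*Table 1: The factor that one visit contributes to the reward signal.*

**LEMMA 2.** *In $M(\lambda,\Delta,\theta)$, given earlier episodes, the law of an episode's record before the reward does not depend on $\Delta$ or $\theta$. Given also this record, $2Y-1$ has mean $d\cdot\theta(\text{cell})$, where $d$ is $\Delta$ times the product of the factors in Table 1. The seeding information does not depend on $\Delta$ or $\theta$.*

PROOF. The parameters $\Delta$ and $\theta$ enter only the reward. The record does not depend on any $J_t$, nor on $B_t$ at a blindly overridden step. These variables therefore remain independent with their original laws, which gives the product. Deferring at step 1 contributes the factor $0$, and so does overriding at step 2. Thus $Y$ is an independent fair bit under constant deferral and under every HR policy. □

Take $\lambda=1/3$ and $\theta\equiv\pm1$. The contrarian policy has value $(1\pm\Delta)/2$, yet each blind step after the second divides the visible signal by three, whichever mode is used. An episode with at most $k$ consultations has
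$$|d|\le\min\{\Delta,\ 9\Delta\,3^{k-H}\}. \tag{2}$$

Two questions follow. Does the Markov property prevent this loss? And can any environment be harder than this one?

## 4. BLIND EXPERIMENTS IN AN MDP

In an MDPUC the steps can be estimated separately. The remaining difficulty is to reach the states that an HA policy would visit.

**THEOREM 1.** *For MDPUCs with $m\ge2$ states, blind learning and blind evaluation of Markov policies each cost $\Omega(2^H/\varepsilon^2)$ and $O(m2^H/\varepsilon^2)$.*

PROOF. *Lower bound.* We use a combination lock. The human's decisions are independent fair exogenous bits. The state starts *live*, stays live while the action contradicts her, and is otherwise *dead* for good. If $S_H$ is dead, then $Y=0$. If $S_H$ is live, then $2Y-1$ is a sign with mean $\theta\Delta$ when $X_H\ne X'_H$, and $-\theta\Delta$ otherwise. Here $\theta=\pm1$ and $\Delta=6\varepsilon$.

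Seeding reveals nothing about $\theta$, since deferral leads to the dead state and a final override averages the two means. A blind episode is live at step $H$ with probability at most $2^{1-H}$. By the chain rule and (1), the relative entropy between the two laws of $n$ episodes is at most $4n2^{1-H}\Delta^2$.

The contrarian policy has value $1/2\pm3\varepsilon$. Also, $V^*_{HA}=1/2+3\varepsilon$ in both environments, while the two values of any one policy sum to at most $1$. So an error below $3\varepsilon$ in either task determines $\theta$. By Markov's inequality, a successful algorithm has such an error with probability at least $2/3$. Hence $n=\Omega(2^H/\varepsilon^2)$.

*Upper bound.* For each $t$, collect a separate batch of $n_t$ episodes. These override uniformly at random before step $t$ and use a uniform mode at step $t$. Let $u_t$ be the law of $S_t$ in this batch. Summing over the $2^{t-1}$ earlier action sequences shows that $P_\pi(S_t=s)\le2^{t-1}u_t(s)$ for every HA policy $\pi$.

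For a rule $f:\{0,1\}\to\{0,1\}$, let $Q_t(s,f)$ be the mean of $\hat V_{t+1}(S_{t+1})$ when $S_t=s$ and $X_t=f(X'_t)$. Here $\hat V_{H+1}(S_{H+1})$ stands for $Y$, and the functions $\hat V_t$ are defined backwards as follows. By Lemma 1, each episode of batch $t$ with $S_t=s$ gives the unbiased estimate
$$3\,\hat V_{t+1}(S_{t+1})\sum_{x':f(x')=X_t}w(A_t,x',X_t)\ \in[-3,3]$$
of $Q_t(s,f)$. Let $\hat Q_t(s,f)$ be their average clipped to $[0,1]$, or $0$ if there are none. Put $\hat V_t(s)=\max_f\hat Q_t(s,f)$, and let $\hat\pi$ use the maximizing rules.

The function $\hat V_{t+1}$ is independent of batch $t$. With $N$ visits to $s$, the mean squared error of $\hat Q_t(s,f)$ is at most $18/(N+1)$, and $\mathbb E[1/(N+1)]\le1/(n_tu_t(s))$. Define
$$e_t(s)=\max_f|\hat Q_t(s,f)-Q_t(s,f)|,\qquad \xi_t^2=2^{t-1}\sum_su_t(s)e_t(s)^2 .$$
There are four rules, so $\mathbb E\xi_t\le6\sqrt{m2^t/n_t}$. By Cauchy–Schwarz, the mean of $e_t(S_t)$ under any policy is at most $\xi_t$.

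Given the past and $S_t$, any policy uses a mixture of the four rules, and $U_t$ is independent of this information. Let $\bar V=\sum_su_1(s)\hat V_1(s)$. Telescoping over $t$ gives
$$V^*_{HA}\le\bar V+\sum_t\xi_t,\qquad V^{\hat\pi}\ge\bar V-\sum_t\xi_t .$$
Take $n_t=\lceil Cm2^H(3/4)^{H-t}/\varepsilon^2\rceil$. Then $\mathbb E\xi_t\le6\varepsilon C^{-1/2}(2/3)^{(H-t)/2}$, so a large constant $C$ suffices, and $\sum_tn_t=O(m2^H/\varepsilon^2)$.

To evaluate a Markov policy $\pi$, replace the maximum in $\hat V_t$ by the mixture that $\pi$ uses. Then $|V^\pi-\bar V|\le\sum_t\xi_t$, and $O(1/\varepsilon^2)$ further samples of $S_1$ estimate $\bar V$. □

## 5. BLIND EXPERIMENTS IN A POMDP

Zhang and Bareinboim observe that the edge $U_t\to S_t$ breaks the Markov property. For blind evaluation, this one edge is as costly as arbitrary confounding.

**THEOREM 2.** *(Evaluation). Allow at most $k$ consultations per episode, where $0\le k\le H$, with all other steps blind. Over all environments with $m\ge1$ states, evaluation costs $\Theta(9^{H-k}/\varepsilon^2)$. The lower bound also holds for the contrarian policy over two-state MDPUC⁺ environments.*

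PROOF. *Lower bound.* In $M(1/3,6\varepsilon,\pm1)$ the contrarian policy has value $1/2\pm3\varepsilon$. A successful estimate therefore distinguishes the two environments with error at most $1/3$. Lemma 2, the chain rule, (1) and (2) give
$$2/9\le4n\,(54\,\varepsilon\,3^{k-H})^2,$$
so $n=\Omega(9^{H-k}/\varepsilon^2)$.

It remains to realize this pair as two-state MDPUC⁺ environments. Let $U_t$ consist of $B_t$, $J_t$, reward noise and an independent fair sign $K_t$. Set
$$S_1=K_1,\qquad S_{t+1}=S_tK_t\,\sigma_t\,K_{t+1},$$
and draw $2Y-1$ with mean $\pm\Delta S_HK_H\sigma_H$. These equations respect Definition 2. By induction, $S_t=K_t\prod_{r<t}\sigma_r$. So under any fixed action sequence the states are independent fair signs, jointly independent of the decisions, the signs $\sigma_t$ and the reward. This is the law of $M(1/3,\Delta,\pm1)$ with $m=2$.

*Upper bound.* Fix the random choices of $\pi$ afresh at the start of each episode, so that it is deterministic. Run it for $k$ steps with consultations. Afterwards, feed it *virtual* decisions and maintain a weight, initially $1$.

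At step $t$, let $f$ be the rule that $\pi$ uses given the virtual history and $S_t$. Consider four moves:

| Move | Mode | Virtual decision | Sign |
|---|---|---|---|
| 1 | $0$ | $1$ | $+$ |
| 2 | $1$ | $0$ | $+$ |
| 3 | $*$ | $X_t$ | $+$ |
| 4 | $*$ | $1-X_t$ | $-$ |

The *score* of a move is its sign if $f$ maps its virtual decision to $X_t$, and $0$ otherwise. Some move is sure to score $0$: move 1 if $f(1)=1$, move 2 if $f(0)=0$, and move 3 if neither holds. Discard one such move, play one of the other three uniformly, and multiply the weight by three times its score.

Condition on $U$ and the past. By Lemma 1, for every $(x',x)$, the expected multiplier on the event that the virtual decision is $x'$ and the action is $x$ equals
$$\mathbf 1\{X'_t=x'\}\,\mathbf 1\{f(x')=x\}.$$
By induction on $t$, the weighted law of the virtual trajectory given $U$ is the point mass at the true trajectory of $\pi$. Hence the final weight times $Y$ is unbiased for $V^\pi$. Its absolute value is at most $3^{H-k}$, so the average over $\lceil9^{H-k}/\varepsilon^2\rceil$ episodes suffices. □

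Thm. 2 says that each consultation is worth a factor of nine. Its design depends on the target policy, whereas a learner must compare all policies using the same data. Under uniform modes, the proof below bounds the second moment of each policy's estimate by $15^H$. A union bound over policies would then give the base $30m$. We reach the optimal base by maximizing one step at a time.

We use the following variance bound [2, Thm. 11.10]. Let $\mathcal F$ be a finite class of functions with $|F-\mathbb EF|\le b$ and $\operatorname{Var}F\le\nu$ for all $F\in\mathcal F$. For $n$ i.i.d. samples, let $Z$ be the maximum over $\mathcal F$ of the sample mean minus the true mean. Then
$$\operatorname{Var}Z\le(\nu+2b\,\mathbb EZ)/n. \tag{3}$$

**THEOREM 3.** *(Learning). Over all environments with $m\ge1$ states, blind learning costs $\Theta((18m)^H/\varepsilon^2)$. The upper bound is attained with independent uniform modes.*

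PROOF. *Lower bound.* Use $M(1/3,\Delta,\theta)$ with $\Delta=12\varepsilon$. Draw the signs $\theta_z$ of the $L=(2m)^H/2$ cells independently and uniformly. Let $D$ be the learner's data and randomness, and put
$$M_z=\mathbb E[\theta_z\mid D],\qquad r=\frac1L\sum_z\mathbb E|M_z| .$$
The mutual information $I(\theta;D)$ is at most the mean relative entropy to the law of $D$ under $\Delta=0$. By (1) and (2), this is at most $81n\Delta^29^{-H}$. Since the signs are independent, $\sum_zI(\theta_z;D)\le I(\theta;D)$. Also $I(\theta_z;D)=\mathbb E\,\mathrm{kl}(M_z,0)\ge\mathbb EM_z^2/2$. Therefore
$$r^2\le324\,n\Delta^2/(18m)^H. \tag{4}$$

A policy that knows $\theta$ can contradict the human before step $H$, and at step $H$ contradict her exactly when its cell has sign $+1$. Thus $\mathbb E[2V^*_{HA}-1]\ge\Delta(1+1/3)/2=2\Delta/3$.

The law of the states, decisions and actions under a given policy does not depend on $\theta$. So
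$$\mathbb E[2V^{\hat\pi}-1\mid D]=\Delta\,\mathbb E_{\hat\pi}\Big[M_{\text{cell}}\prod_{t:X_t=X'_t}(-\lambda_t)\Big].$$
Trajectories that agree with the human at some step $t<H$ with $t\ne2$ contribute at most $\Delta/3$ in total. Among the remaining trajectories, a cell determines all the states and $H-2$ of the bits $B_t$, so each cell has probability at most $2/L$. Hence $\mathbb E[2V^{\hat\pi}-1]\le\Delta(1/3+2r)$.

The expected loss is therefore at least $6\varepsilon(1/3-2r)$. Success requires $r\ge1/12$, and (4) gives the lower bound.

*Upper bound.* A *node* of depth $t$ is a sequence $v=(s_i,x'_i,x_i)_{i\le t}$. Its *height* is $h=H-t$, and its children are written $vsx'x$. For an episode with independent uniform modes, define
$$W_v=\prod_{i\le t}3\cdot\mathbf 1\{S_i=s_i,\ X_i=x_i\}\,w(A_i,x'_i,x_i),\qquad\mu_v=\mathbb EW_v^2 .$$
By Lemma 1, $\mathbb E[W_v\mid U]$ is the indicator that the actions in $v$ produce the states and decisions in $v$.

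For a deterministic policy $\pi$, let $F_{v,\pi}=Y\sum_\ell W_\ell$, summed over the leaves $\ell$ below $v$ that follow $\pi$ after $v$. When $W_\ell\ne0$, $Y$ is the reward under the actions in $\ell$. Hence $\mathbb EF_{\mathrm{root},\pi}=V^\pi$. The learner outputs the policy with the largest sample mean of $F_{\mathrm{root},\pi}$.

Let $Z_v$ be the maximum over $\pi$ of the sample mean of $F_{v,\pi}$ minus its true mean, and let $e_v=\mathbb EZ_v\ge0$. The estimate for an optimal policy is unbiased, so the learner's expected loss is at most $e_{\mathrm{root}}$. At leaves $e_v=0$. Choices in different subtrees are unconstrained, so at all other nodes
$$Z_v=\sum_{s,x'}\max_xZ_{vsx'x}. \tag{5}$$

*Step 1: moments for one policy.* Write $F_{v,\pi}=W_vG_v$. Then $G_v=Y$ at leaves, and otherwise
$$G_v=3\sum_{x':\,\pi(v,S,x')=X}w(A,x',X)\,G_{vSx'X},$$
where $(S,A,X)$ is the record of step $t+1$. Let $N$ count the nonzero coefficients $w$ in this sum.

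If the rule $\pi(v,S,\cdot)$ is a bijection, then $N\le1$. If it is the constant $x$, then $N$ is at most $1$, $0$ and $2$ under the modes $x$, $1-x$ and $*$, respectively. In both cases $N^2$ has mean at most $5/3$ given the past and $S$. Minkowski's inequality and backward induction show that $G_v^2$ has mean at most $(9\cdot5/3)^h$ given the record through step $t$. Also $|G_v|\le6^h$. Thus
$$\mathbb EF_{v,\pi}^2\le15^h\mu_v,\qquad|F_{v,\pi}|\le3^H2^h. \tag{6}$$

*Step 2: a potential.* Fix a non-leaf $v$. Let $p_{s,z}=\mathbb E[W_v^2\,\mathbf 1\{S_{t+1}=s,\ X'_{t+1}=z\}]$ and $p_s=p_{s,0}+p_{s,1}$. Averaging over the mode gives
$$\mu_{vsx'x}=3\big(p_{s,x}+p_s\mathbf 1\{x\ne x'\}\big).$$
This is largest at $x=1-x'$, so $\sum_{s,x'}\max_x\mu_{vsx'x}=9\mu_v$. By Cauchy–Schwarz over the $2m$ pairs $(s,x')$,
$$\sum_{s,x'}\max_x\sqrt{\mu_{vsx'x}}\le\sqrt{18m\,\mu_v}.$$
Consequently the potential
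$$\Phi_v=\sqrt{\mu_v(18m)^h/n}+3^H(3m)^h/n$$
satisfies
$$\sum_{s,x'}\max_x\Phi_{vsx'x}\le\Phi_v. \tag{7}$$

*Step 3: the cost of each maximum.* Put $\eta_h=(5/6)^{h/2}$. Apply (3) and (6) with $b=2\cdot3^H2^h$, and use $\sqrt{2be_v/n}\le\eta_he_v+b/(2\eta_hn)$. This gives
$$\sqrt{\operatorname{Var}Z_v}\le\sqrt{15^h\mu_v/n}+\eta_he_v+\frac{3^H2^h}{\eta_hn}\le\eta_h(\Phi_v+e_v), \tag{8}$$
because $15^h=\eta_h^218^h$ and $2^h/\eta_h^2\le3^h$.

Suppose $e_v\le\alpha_h\Phi_v$ at height $h$, starting from $\alpha_0=0$. The expected maximum of two variables is at most their larger mean plus the sum of their standard deviations. So (5), (7) and (8) give the same bound at height $h+1$, with
$$\alpha_{h+1}=\alpha_h+2\eta_h(1+\alpha_h).$$
Thus $1+\alpha_H\le\prod_{h\ge0}(1+2\eta_h)$, which is a finite absolute constant. Since $\mu_{\mathrm{root}}=1$,
$$e_{\mathrm{root}}=O\Big(\sqrt{(18m)^H/n}+(9m)^H/n\Big).$$
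This is at most $\varepsilon$ for some $n=O((18m)^H/\varepsilon^2)$. □

For comparison, a learner that always consults needs only $O((4m)^H/\varepsilon^2)$ episodes, by the random-trajectory method of [5]. Under uniform actions, the importance-weighted reward of a deterministic policy has range and second moment at most $2^H$. There are at most $2^{2(2m)^H}$ behaviorally distinct such policies, and Bernstein's inequality gives the bound. Blindness therefore multiplies the cost of learning by $\Omega(4.5^H)$.

We now turn to autonomy. Theorem 4 of [12] says that a human with no private information can be replaced. The next result shows that confirming this from blind data is harder than evaluating any policy. The proof uses random signs in the manner of [7], with a potential function to handle adaptivity.

**THEOREM 4.** *(Autonomy). Let $\kappa=2+2^{1/4}$, so that $\kappa^2>10.17$. Over all environments with $m\ge1$ states, deciding autonomy by a blind algorithm costs $\Omega(\kappa^{2H}/\varepsilon^2)$ and $O((18m)^H/\varepsilon^2)$. The lower bound holds even if the case $V^*_{HA}=V^*_{HR}$ is one known environment in which the human tosses irrelevant coins.*

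PROOF. *Lower bound.* It suffices to treat a constant state. Put $\lambda=2^{1/4}/\kappa$, so that $(1-\lambda)/2=1/\kappa$. The null environment has $\Delta=0$. The alternatives are $M(\lambda,\Delta,\theta)$ with $\Delta=12\varepsilon$ and independent uniform signs $\theta_z$.

In every alternative, $V^*_{HR}=1/2$ by Lemma 2. The policy that knows $\theta$, from the previous proof, gives $V^*_{HA}\ge1/2+\lambda\Delta/2\ge1/2+\varepsilon$.

Fix the algorithm's randomness and work under the mixture of alternatives. Each reward involves only one cell, so the signs remain independent under the posterior. Let $M_z$ be their posterior means before episode $i$, and let $\Psi_i=\sum_zM_z^4$. Then $\Psi_1=0$.

Given the past, each reachable action sequence $x$ determines its modes. If it has $j(x)$ deferrals, its probability is $2^{-j(x)}$. By Table 1, its signal satisfies
$$d^2\le\rho\,2^{j(x)/2},\qquad\text{where }\rho=\Delta^2\kappa^{4-2H}.$$
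Each cell contains two action sequences. By Cauchy–Schwarz and $\sum_x2^{-j(x)}=1$,
$$\mathbb E[d^2M_{\text{cell}}^2\mid\text{past}]\le\rho\sum_x2^{-j(x)/2}M_{\text{cell}(x)}^2\le\rho\sqrt{2\Psi_i}. \tag{9}$$

On observing $y=2Y-1$, the posterior mean $M$ of the visited cell changes by
$$\zeta=\frac{dy(1-M^2)}{1+dMy}.$$
Given the record before the reward, $\zeta$ has mean zero and $|\zeta|\le2|d|$. Since $4|M\zeta^3|\le2M^2\zeta^2+2\zeta^4$, the conditional mean of $(M+\zeta)^4-M^4$ is at most $32M^2d^2+48d^4$. As $H\ge3$, we have $\rho2^H\le1$, so $d^4\le\rho^22^H\le\rho$. With (9), this yields
$$\mathbb E\Psi_{i+1}\le\mathbb E\Psi_i+32\rho\sqrt{2\,\mathbb E\Psi_i}+48\rho .$$

The increase is at most $94\rho$ while $\mathbb E\Psi_i\le1$. So if $n\le1/(100\rho)$, then $\mathbb E\Psi_i\le1$ for all $i\le n$. By the chain rule, (1) and (9), the relative entropy from the mixture to the null is then at most $\sqrt2\,n\rho<2/9$. This holds for every value of the algorithm's randomness. Success therefore requires $n>1/(100\rho)$.

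*Upper bound.* Maximize the estimates of Thm. 3 over deterministic HA policies and over deterministic HR policies. Each maximum exceeds its target by at most $Z_{\mathrm{root}}$, and $\mathbb E|Z_{\mathrm{root}}|=O(\Phi_{\mathrm{root}})$ by (8). Each falls short by at most the error for one optimal policy, whose variance is at most $15^H/n$. With $n=O((18m)^H/\varepsilon^2)$, Markov's inequality makes both errors smaller than $\varepsilon/4$ with probability at least $2/3$. Comparing the difference of the maxima with $\varepsilon/2$ then decides the task. □

## 6. APPLICATIONS

**Thinning the randomization.** One might hope to apply the procedure of [12] at only a few visits per patient, relying on observational data and ordinary experiments elsewhere. Thm. 2 rules this out in the worst case. Even in a two-state MDPUC⁺, evaluation from $\mathrm{poly}(H)/\varepsilon^2$ episodes requires allowing $H-O(\log H)$ consultations per episode.

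**Discounted rewards.** The criterion in [12] is a discounted sum over an infinite horizon. There, the cost of blindness appears in the exponent of $\varepsilon$.

**COROLLARY 1.** *Fix $\gamma\in(0,1)$ with $\gamma\ne1/3$. Consider infinite-horizon environments with binary actions, any finite number of states, rewards $Y_t\in[0,1]$ and value $\mathbb E\sum_{t\ge1}\gamma^{t-1}Y_t$. Episodes may have any finite length. As $\varepsilon\to0$, blind evaluation costs*
$$\Theta(\varepsilon^{-2})\ \text{ if }\gamma<1/3,\qquad\Theta\big(\varepsilon^{-\ln9/\ln(1/\gamma)}\big)\ \text{ if }\gamma>1/3,$$
*with constants depending on $\gamma$. The lower bounds hold for stationary MDPUC⁺ environments with $O(\log(1/\varepsilon))$ states.*

PROOF. For the upper bound, truncate at the least $H$ with $\gamma^H/(1-\gamma)\le\varepsilon/2$, so that $\gamma^H=\Theta(\varepsilon)$. Run the scheme of Thm. 2 with $k=0$, and multiply each $\gamma^{t-1}Y_t$ by the weight after step $t$. The sum is unbiased for the truncated value. Its absolute value is at most $\sum_{t\le H}\gamma^{t-1}3^t$, which is $O(1)$ for $\gamma<1/3$ and $O(\varepsilon3^H)$ for $\gamma>1/3$. So $O(\varepsilon^{-2})$ and $O(9^H)$ episodes suffice, respectively.

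For the lower bound, take the MDPUC⁺ of Thm. 2 and add the step number to its state. Pay the reward only at step $H$, and then enter an absorbing state. Generating $J_t$ from a uniform variable makes this model stationary, with $2H+1$ states. Discounted accuracy $\varepsilon$ means undiscounted accuracy $\varepsilon\gamma^{1-H}$. For $\gamma<1/3$, apply Thm. 2 with $H=3$. For $\gamma>1/3$, apply it with the largest $H$ such that $\varepsilon\gamma^{1-H}\le1/12$. □

At the discount $\gamma=0.99$ used in [12], the worst-case exponent exceeds $218$, whereas running the policy with consultations gives exponent $2$. This is a statement about the model class, not about their particular example.

## 7. CONCLUSION

We studied how far observational data and ordinary experiments can stand in for consulting the human when actions are binary. Blind experiments identify the value of every HA policy. Under arbitrary confounding, however, their worst-case cost grows by a factor of $9$ per step for evaluation and $18m$ per step for learning, and neither adaptivity nor seeding improves these rates. The Markov property lowers the factor to $2$ for learning and for evaluating Markov policies. For deciding autonomy, we placed the factor between $(2+2^{1/4})^2$ and $18m$. Its exact value remains open.
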